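\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tS}{\theta_{SAA}^{(N)}}
\newcommand{\tK}{\theta_{K}^{(N)}}

\title{The Sharp Order of the Bias in Sample-Based Optimization\\ with Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract }
Sample average approximation (SAA) underestimates the optimal value of a stochastic program, and the general bounds on this bias are of order $N^{-1/2}$ for $N$ observations. We prove that the bias is at most $31L\sigma n/N$ whenever the objective is jointly convex in the $n$ decision variables and the data, it is $L$-Lipschitz in the data, and the data are log-concave with Poincar\'e constant $\sigma^2$. No uniqueness, smoothness, or growth condition is needed. The feasible set may be unbounded, and the dimension of the data does not enter. The class contains all two-stage linear programs with complete recourse in which only the right-hand side is random and log-concave. On bounded feasible sets, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ scenarios give an $\varepsilon$-optimal decision, in place of the classical $\varepsilon^{-2}$. The order $n/N$ is optimal: on a suitable linear program, every estimator with a uniformly much smaller bias has exponentially large variance. We also bound the range of bandwidths for which normal kernel smoothing reduces the bias, show that the smoothing integrals can be replaced by one random draw per observation, and extend the bias bound to multistage problems.

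\textbf{Keywords }
Stochastic programming, sample average approximation, bias, log-concave measures, kernel estimators, sample complexity.

\section{Introduction}

We study the stochastic optimization problem
\begin{equation}\label{p:basic}
\theta=\inf_{u\in U} f(u),\qquad f(u)=\Eb\big[F(u,X)\big],
\end{equation}
where $U\subset\Rb^n$ is nonempty, closed, and convex, $X$ is a random vector in $\Rb^m$, and $\theta$ is finite. Given independent copies $X_1,\dots,X_N$ of $X$, the sample average approximation is
\begin{equation}\label{p:saa}
\tS=\inf_{u\in U} f_N(u),\qquad f_N(u)=\frac1N\sum_{i=1}^N F(u,X_i).
\end{equation}
Since $\tS\le f_N(u)$ for every feasible $u$, we have $\Eb[\tS]\le\theta$. Statistical lower bounds and tests of solution quality rest on this inequality \cite{NPR,MMW}. Averaging replications of \eqref{p:saa} reduces their variance but leaves the bias unchanged, so the bias determines how large each replication must be.

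Dentcheva and Lin \cite{DL} proposed to reduce the bias by smoothing with respect to the data. For a kernel $K$ and a bandwidth $h$, their estimator is
\begin{equation}\label{p:kernel}
\tK=\inf_{u\in U}\frac1N\sum_{i=1}^N\int F(u,X_i+hz)K(z)\,dz .
\end{equation}
They observed that convexity of $F$ in the \emph{data} implies $\tK\ge\tS$, and they showed that the absolute bias does not increase for $h$ below a threshold. The threshold depends on the unknown bias of SAA, and the choice of $h$ is left open in \cite{DL}. Two questions lie behind that choice: how large is the bias when $F$ is convex in the data, and how much of it can be removed?

The asymptotic theory gives a bias of order $N^{-1/2}$ in general, and of order $N^{-1}$ under second-order conditions at the solution \cite{DR}, \cite[Chapter 5]{SDR}. Such conditions can be verified for some recourse problems \cite{Schultz}, with constants that depend on the instance. Finite-sample bounds that avoid them have accuracy $N^{-1/2}$ \cite{SN,GJN}. For general convex Lipschitz problems on the unit ball, the sample size that SAA needs for an $\varepsilon$-optimal decision is $n/\varepsilon+1/\varepsilon^2$, up to a logarithm \cite{CLY}. Faster rates are known under exp-concavity or a Bernstein condition \cite{vE}, and for linear objectives over suitably curved feasible sets \cite{YY}. For the scalar newsvendor problem, shape constraints on the demand, such as log-concavity or an increasing failure rate, give sample sizes of order $1/\varepsilon$; see \cite{LPU} and the survey \cite{CM}. These one-dimensional results are the closest predecessors of ours.

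Our main result is that convexity in the data, taken jointly with convexity in the decision, makes the bias small without any second-order condition. If $F$ is jointly convex and $L$-Lipschitz in $x$, and $X$ is log-concave with Poincar\'e constant $\sigma^2$, then for every $N\ge1$,
\begin{equation}\label{main}
0\le\theta-\Eb\big[\tS\big]\le 31\,L\sigma\,\frac nN .
\end{equation}
The same proof removes the term $1/\varepsilon^2$ from the sample complexity. We show that the order in \eqref{main} is attained, and that the minimax error of estimating $\theta$ in this class is of order $L\sigma(N^{-1/2}+n/N)$ for $n\le N$.

The proof starts from an inequality that bounds the variance of $F(u,X)-F(\hat u,X)$, for an optimal $\hat u$, by a multiple of $f(u)-\theta$. Inequalities of this type come from the stability theory of optimal transport. A version whose constant is proportional to the diameter of the support of $X$ is due to Delalande and M\'erigot \cite{DM}; see also \cite[Theorem 2.1]{LM}. Recent results for log-concave measures with unbounded support include \cite{LM,LMa,Ruan,WW}. We prove the version we need by H\"ormander's $L^2$ method, in the form used in \cite{CFM}. We then compare two Laplace integrals over $U$, an idea taken from localized PAC-Bayesian bounds \cite{Catoni,AC}.

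Section \ref{s:variance} contains the variance inequality, and section \ref{s:bias} the main theorem. The matching lower bound is proved in section \ref{s:lower}. Kernel smoothing is treated in section \ref{s:kernel}. Section \ref{s:applications} gives applications to two-stage, multistage, and risk-averse problems.

\section{Variance inequalities for jointly convex functions}
\label{s:variance}

We use the following assumptions, in which $L,\sigma>0$ and all vector norms are Euclidean.
\begin{itemize}
\item[(a1)] The function $F:\Rb^n\times\Rb^m\to\Rb$ is convex.
\item[(a2)] $|F(u,x)-F(u,y)|\le L\|x-y\|$ for all $u,x,y$.
\item[(a3)] The vector $X$ has a log-concave density, and the Poincar\'e inequality
$\Var g(X)\le\sigma^2\,\Eb\|\nabla g(X)\|^2$ holds for all locally Lipschitz $g$.
\end{itemize}
Every log-concave density satisfies the Poincar\'e inequality with some $\sigma$. For a normal vector, $\sigma^2$ is the largest eigenvalue of the covariance matrix. In general, it exceeds that eigenvalue by a factor of at most $C\log(m+1)$ \cite{Klartag}. The constant of a product measure is the largest of the constants of its factors. For independent log-concave coordinates, one may take $\sigma^2$ equal to $12$ times the largest variance \cite{Bobkov}. If $Z$ is standard normal and independent of $X$, then $X+\varepsilon Z$ has a smooth positive log-concave density and satisfies (a3) with $\sigma^2+\varepsilon^2$.

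We write $\sd$ for the standard deviation and $\|\cdot\|_2$ for the root mean square. Functions of $x$ under $\Eb$, $\Var$, $\sd$, or $\|\cdot\|_2$ are evaluated at $X$.

\begin{proposition}\label{p:smooth}
Assume (a3), with density $e^{-V}$ for a smooth $V:\Rb^m\to\Rb$. Let $G:\Rb\times\Rb^m\to\Rb$ be smooth and convex, with $\|\nabla_xG\|\le L$. Then for every $t$,
\[
\Var\big[\partial_tG(t,X)\big]\le 2L\sigma\,\Eb\big[\partial_t^2G(t,X)\big].
\]
\end{proposition}

\begin{proof}
Let $w$ be smooth with compact support, and put $\Ac w=\Delta w-\langle\nabla V,\nabla w\rangle$. Integration by parts gives $\Eb\langle\nabla\phi,\nabla w\rangle=-\Eb[\phi\,\Ac w]$ for smooth $\phi$, and also Bochner's identity
\[
\Eb(\Ac w)^2=\Eb\|\nabla^2w\|_{HS}^2+\Eb\langle\nabla^2V\,\nabla w,\nabla w\rangle ,
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. As $V$ is convex, $\Eb\|\nabla^2w\|_{HS}^2\le\|\Ac w\|_2^2$. The choice $\phi=w-\Eb w$ and (a3) give $\|\nabla w\|_2\le\sigma\|\Ac w\|_2$.

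Fix $t$ and choose $\phi=\langle\nabla_xG,\nabla w\rangle$. We obtain
\begin{equation}\label{e:hess}
\begin{aligned}
\Eb\langle\nabla_x^2G\,\nabla w,\nabla w\rangle
&=-\Eb\big[\langle\nabla_xG,\nabla w\rangle\Ac w\big]-\Eb\langle\nabla_xG,\nabla^2w\,\nabla w\rangle\\
&\le 2L\|\nabla w\|_2\|\Ac w\|_2\le 2L\sigma\|\Ac w\|_2^2 .
\end{aligned}
\end{equation}
The function $g=\partial_tG(t,\cdot)$ lies between $G(t,\cdot)-G(t-1,\cdot)$ and $G(t+1,\cdot)-G(t,\cdot)$, so it is square integrable. The full Hessian of $G$ is positive semidefinite, and therefore
\[
\langle\nabla g,\nabla w\rangle^2\le\partial_t^2G\cdot\langle\nabla_x^2G\,\nabla w,\nabla w\rangle .
\]
The Cauchy--Schwarz inequality and \eqref{e:hess} yield
\[
\big|\Eb[g\,\Ac w]\big|=\big|\Eb\langle\nabla g,\nabla w\rangle\big|\le\big(2L\sigma\,\Eb[\partial_t^2G]\big)^{1/2}\|\Ac w\|_2 .
\]
The claim follows because the functions $\Ac w$ are dense among the square integrable functions of mean zero (cf.\ \cite{CFM}). Indeed, if $v$ is orthogonal to all of them, then by elliptic regularity $v$ is smooth and $\Ac v=0$. Hence $\Eb\|\nabla(\chi v)\|^2=\Eb[v^2\|\nabla\chi\|^2]$ for every smooth cutoff $\chi$. Letting $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$ shows that $v$ is constant.
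\end{proof}

The next statement is the finite-difference form of this inequality. It requires no smoothness.

\begin{theorem}\label{t:variance}
Assume (a3). Let $G:\Rb\times\Rb^m\to\Rb$ be convex and $L$-Lipschitz in its second argument. Put $\gamma(t)=\Eb[G(t,X)]$, and let $\gamma'_+$ be its right derivative. Then
\begin{equation}\label{e:variance}
\Var\big[G(1,X)-G(0,X)\big]\le20L\sigma\big(\gamma(1)-\gamma(0)-\gamma'_+(0)\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $G_t=G(t,\cdot)$ and $B=\gamma(1)-\gamma(0)-\gamma'_+(0)$. For $\delta\ge0$, define
\[
Y_\delta=2\int_0^1(G_{\delta+t}-G_\delta)\,dt,\qquad R=G_1-G_0-Y_0 .
\]
We bound the variances of $Y_0$ and $R$ separately.

In the setting of Proposition \ref{p:smooth}, $Y_\delta=\int_0^12(1-t)\,\partial_tG(\delta+t,\cdot)\,dt$. By convexity of the variance and Taylor's formula, for $\delta>0$,
\begin{align*}
\Var Y_\delta&\le4L\sigma\int_0^1(1-t)\,\Eb\big[\partial_t^2G(\delta+t,X)\big]dt
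=4L\sigma\,\Eb\big[G_{1+\delta}-G_\delta-\partial_tG(\delta,\cdot)\big]\\
&\le4L\sigma\Big(\gamma(1+\delta)-\gamma(\delta)-\frac{\gamma(\delta)-\gamma(0)}{\delta}\Big).
\end{align*}
In general, we mollify $G$ at scale $\varepsilon$ and replace $X$ by $X+\varepsilon Z$, with $Z$ standard normal. For bounded $t$, the resulting function values are dominated by a multiple of $1+\|X\|+\|Z\|$. Thus the inequality between the first and the last expression survives the limit $\varepsilon\downarrow0$. Letting $\delta\downarrow0$, we get $\Var Y_0\le4L\sigma B$.

Convexity in $t$ gives $R=G_0+G_1-2\int_0^1G_t\,dt\ge0$ and $\Eb Y_0\ge\gamma'_+(0)$. Hence $\Eb R\le B$. We may assume $\Eb R>0$. The function $R$ is $4L$-Lipschitz, so (a3) applied to $R^{3/2}$ gives
\[
\Eb R^3\le(\Eb R^{3/2})^2+36L^2\sigma^2\,\Eb R\le\Eb R\,\big(\Eb R^2+36L^2\sigma^2\big).
\]
Put $q=\Eb R^2/\Eb R\ge\Eb R$. Since $(\Eb R^2)^2\le\Eb R\,\Eb R^3$, we obtain $q(q-\Eb R)\le36L^2\sigma^2$, and so $q-\Eb R\le6L\sigma$. Consequently, $\Var R=(q-\Eb R)\,\Eb R\le6L\sigma B$.

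Finally, $\sd(G_1-G_0)\le(2+\sqrt6)\sqrt{L\sigma B}$, and $(2+\sqrt6)^2<20$.
\end{proof}

We also need a bound on exponential moments that retains the actual variance. Its proof is a variant of the doubling argument of Aida and Stroock \cite{AS}.

\begin{proposition}\label{p:mgf}
Let $X$ satisfy the Poincar\'e inequality in (a3), and let $g$ be $\ell$-Lipschitz. If $|\lambda|\ell\sigma<2$, then
\[
\log\Eb\,e^{\lambda(g-\Eb g)}\le\frac{\lambda^2\Var g}{2(1-|\lambda|\ell\sigma/2)^2}.
\]
\end{proposition}

\begin{proof}
By truncation and Fatou's lemma, we may assume that $g$ is bounded and $\Eb g=0$. Put $Y=e^{\lambda g/2}$ and $c=\Eb Y$. The gradient of $Y-c\lambda g/2$ is $\frac\lambda2(Y-c)\nabla g$. Therefore,
\[
\sd(Y)\le\tfrac12c|\lambda|\sd(g)+\sd(Y-c\lambda g/2)\le\tfrac12c|\lambda|\sd(g)+\tfrac12|\lambda|\ell\sigma\sd(Y).
\]
With $b=\Var g/(1-|\lambda|\ell\sigma/2)^2$, this gives $\Eb Y^2\le c^2(1+b\lambda^2/4)$. The same argument applies to every $s$ with $|s|\le|\lambda|$. Thus $\psi(s)=\log\Eb e^{sg}$ satisfies $\psi(s)\le2\psi(s/2)+bs^2/4$ in this range. Iterating, and using $2^k\psi(2^{-k}\lambda)\to0$, we get $\psi(\lambda)\le b\lambda^2/2$.
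\end{proof}

\section{Bias of the sample average approximation}
\label{s:bias}

We state the main theorem for observations that need not be identically distributed, since this is used in section \ref{s:kernel}. Inequality \eqref{main} is a special case of (i1).

\begin{theorem}\label{t:main}
Let $F_1,\dots,F_N$ satisfy (a1)--(a2), and let $X_1,\dots,X_N$ be independent and satisfy (a3), with common constants $L$ and $\sigma$. Put $f_N(u)=\frac1N\sum_{i=1}^NF_i(u,X_i)$ and $f=\Eb f_N$. Let $t>0$.
\begin{itemize}
\item[(i1)] If $\inf_Uf$ is finite, then
\[
0\le\inf_Uf-\Eb\Big[\inf_Uf_N\Big]\le31L\sigma\,\frac nN .
\]
\item[(i2)] If $\hat u$ minimizes $f$ over $U$, then with probability at least $1-e^{-t}$,
\[
M_N:=f_N(\hat u)-\inf_Uf_N\le44L\sigma\,\frac{n+2t}{N}.
\]
\item[(i3)] If $U$ has diameter $D<\infty$ and $f$ is $H$-Lipschitz on $U$, then with probability at least $1-e^{-t}$, every minimizer $\tilde u$ of $f_N$ over $U$ satisfies
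\[
f(\tilde u)-\min_Uf\le\frac{44L\sigma}{N}\Big(n+n\log\Big(1+\frac{HDN}{L\sigma n}\Big)+2t\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to consider compact $U$. The general case of (i1) and (i2) follows by intersecting $U$ with growing balls and using monotone convergence. We may assume that $U$ is not a single point. Integrals over $U$ refer to Lebesgue measure on its affine hull, whose dimension is at most $n$.

Let $\hat u$ minimize $f$, and put
\[
r(u)=f(u)-f(\hat u),\qquad r_N(u)=f_N(u)-f_N(\hat u),\qquad \beta=\frac{N}{22L\sigma}.
\]
Both functions are convex and vanish at $\hat u$, and $\min_Ur_N=-M_N$.

Fix $u\in U$ and apply Theorem \ref{t:variance} to the functions $(s,x)\mapsto F_i(\hat u+s(u-\hat u),x)$. The directional derivative $f'(\hat u;u-\hat u)$ is nonnegative, so summation gives
\begin{equation}\label{e:bernstein}
\frac1N\sum_{i=1}^N\Var\big[F_i(u,X_i)-F_i(\hat u,X_i)\big]\le20L\sigma\,r(u).
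\end{equation}
Each of these differences is $2L$-Lipschitz in $X_i$. We apply Proposition \ref{p:mgf} with parameter $\lambda/N$ and use $10\,(22/21)^2<11$ to obtain
\begin{equation}\label{e:subg}
\Eb\,e^{\lambda(r_N(u)-r(u))}\le\exp\Big(\frac{\lambda^2r(u)}{2\beta}\Big)\quad\text{for }|\lambda|\le\beta .
\end{equation}
In particular, $\Eb\,e^{-\beta r_N(u)}\le e^{-\beta r(u)/2}$.

To prove (i1), let $I(\lambda)=\int_Ue^{-\lambda r(u)}du$, and let $\pi$ be the probability measure on $U$ with density $e^{-\beta r/2}/I(\beta/2)$. The random variables
\[
W=\frac1{I(\beta/2)}\int_Ue^{-\beta r_N(u)}du,\qquad A=\int_U(r_N-r)\,d\pi
\]
satisfy $\Eb W\le1$ and $\Eb A=0$. Let $\tilde u$ minimize $r_N$. By convexity,
\[
r_N\Big(\frac{u+\tilde u}2\Big)\le\frac{r_N(u)-M_N}2\quad\text{for all }u\in U.
\]
We restrict the integral defining $W$ to the set $(U+\tilde u)/2\subset U$, change variables, and apply Jensen's inequality:
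\begin{equation}\label{e:key}
W\ge2^{-n}e^{\beta M_N/2}\int_Ue^{-\beta(r_N-r)/2}\,d\pi\ge2^{-n}e^{\beta(M_N-A)/2}.
\end{equation}
Taking logarithms and expectations, we get
\[
\Eb M_N\le\frac{2n\log2}{\beta}\le31L\sigma\frac nN .
\]
This proves (i1), because $M_N\ge0$ and $\Eb f_N(\hat u)=\min_Uf$.

For (i2), note that $r(\hat u+s(u-\hat u))\le s\,r(u)$ for $s\in(0,1)$. A similar change of variables gives $I(s\lambda)\le s^{-n}I(\lambda)$. By Jensen's inequality and \eqref{e:subg},
\[
\Eb\,e^{\beta A/2}\le\int_Ue^{\beta r/8}\,d\pi=\frac{I(3\beta/8)}{I(\beta/2)}\le\Big(\frac43\Big)^n .
\]
Together with \eqref{e:key} and the Cauchy--Schwarz inequality, this implies $\Eb\,e^{\beta M_N/4}\le(8/3)^{n/2}\le e^{n/2}$. Markov's inequality gives (i2).

For (i3), choose $\tilde u$ with the largest value of $r$ among the minimizers of $r_N$. Let $\pi_0$ be the uniform distribution on $U$, and put
\[
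W_0=\int_Ue^{-\beta r_N+\beta r/2}\,d\pi_0,\qquad A_0=\int_Ur_N\,d\pi_0 .
\]
Let $s\in(0,1]$. Since $r\le HD$, inequality \eqref{e:subg} gives $\Eb W_0\le1$ and $\Eb\,e^{s\beta A_0}\le e^{3s\beta HD/2}$. At $v=(1-s)\tilde u+su$, we have $r_N(v)\le s\,r_N(u)$ and $r(v)\ge r(\tilde u)-sHD$. Arguing as in \eqref{e:key}, we obtain
\[
W_0\ge s^n\exp\Big(\frac\beta2\big(r(\tilde u)-sHD\big)-s\beta A_0\Big).
\]
The Cauchy--Schwarz inequality now gives $\Eb\,e^{\beta r(\tilde u)/4}\le s^{-n/2}e^{s\beta HD}$. Take $1/s=1+HDN/(L\sigma n)$, so that $s\beta HD\le n/2$, and apply Markov's inequality.
\end{proof}

We add several comments, all for the setting of \eqref{p:basic}--\eqref{p:saa}.

Inequality \eqref{e:bernstein} shows that all optimal decisions have the same cost $F(\hat u,X)$ almost surely. This explains why multiple solutions do not create a bias of order $N^{-1/2}$ here.

Integrating the tail in (i2) gives $\|M_N\|_2\le44L\sigma(n+3)/N$. Thus $\tS$ differs from the ordinary average $f_N(\hat u)$ by $o(N^{-1/2})$ whenever $L\sigma n=o(\sqrt N)$. Furthermore, consider a fixed candidate $\bar u\in U$ with optimality gap $\varepsilon=f(\bar u)-\theta$. The gap estimator of \cite{MMW} equals $r_N(\bar u)+M_N$, and hence
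\[
\big\|f_N(\bar u)-\tS-\varepsilon\big\|_2\le\sqrt{\frac{20L\sigma\varepsilon}N}+\frac{44L\sigma(n+3)}N .
\]
A sample of size $O(L\sigma n/\varepsilon)$ therefore estimates the gap to any fixed relative accuracy.

Neither joint convexity nor an assumption on the distribution can be omitted. Let $U=[-1,1]$. The function $F(u,x)=ux$ is convex in each variable separately, and for standard normal $X$ the bias has magnitude $\sqrt{2/(\pi N)}$. The function $F(u,x)=|x-u|$ is jointly convex, and for $X$ uniform on $\{-1,1\}$ the bias again has order $N^{-1/2}$.

Log-concavity can, however, be relaxed. Suppose that the law of $X$ has a density with values in $[a,b]$, $a>0$, relative to a law satisfying (a3). Changing from the latter law to the former multiplies variances by at most $b$, and expectations of nonnegative functions by at least $a$. The right-hand sides of \eqref{e:variance} and of the Poincar\'e inequality are such expectations. Hence Theorem \ref{t:main} holds with $\sigma$ replaced by $\sigma b/a$. This covers every density on a convex body that is bounded above and away from zero.

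\section{Limits of bias reduction}
\label{s:lower}

We now show that the order $n/N$ is attained, and that other estimators can improve on it only at a very large cost in variance. An estimator may use full knowledge of $F$, of $U$, and of the family of distributions below. The proof combines the comparison of two mixtures, as in Cai and Low \cite{CL}, with a random coding argument that goes back to Wyner \cite{Wyner}.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $200\le n\le N$, $m=2n$, and
\[
F(u,x)=\max\Big\{1,\ \max_{j\le n}(x_j-u_j),\ \max_{j\le n}(x_{n+j}+u_j)\Big\},
\]
so that (a1)--(a2) hold with $L=1$. There exist a polytope $U$ and finitely many distributions $P_s$, all satisfying (a3) with $\sigma=9$, such that:
\begin{itemize}
\item[(i1)] if an estimator of $\theta$ based on $N$ observations has absolute bias at most $cn/N$ under every $P_s$, then its standard deviation is at least $c\,e^{n/20}\,n/N$ under some $P_s$;
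\item[(i2)] $\theta-\Eb[\tS]\ge cn/N$ under some $P_s$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The distributions.} Put $\tau=\frac1{30}\sqrt{n/N}$. For $a=\pm\tau$, define
\[
\lambda_a(t)=\min\{e^{-t/2},e^{a-t}\},\qquad
\Lambda_a(t)=\int_t^\infty\lambda_a=
\begin{cases}2e^{-t/2}-e^{-a},&t\le2a,\\ e^{a-t},&t\ge2a.\end{cases}
\]
Let $\nu_a$ have distribution function $e^{-\Lambda_a/m}$. Its density $p_a=\frac1m\lambda_ae^{-\Lambda_a/m}$ is log-concave, because $\log\lambda_a$ is concave and $\Lambda_a$ is convex. The map $-\log(\Lambda_a/m)$ has derivative $\lambda_a/\Lambda_a\ge1/2$ and carries $\nu_a$ to the standard Gumbel law. Hence the variance of $\nu_a$ is at most $4\pi^2/6$, and its Poincar\'e constant is at most $8\pi^2<81$.

For $s\in\{-1,1\}^n$, let $P_s$ have independent coordinates, with $x_j\sim\nu_{\tau s_j}$ and $x_{n+j}\sim\nu_{-\tau s_j}$. Let $Q_s$ be the law of $N$ observations from $P_s$, and let $\bar Q=2^{-n}\sum_sQ_s$.

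\emph{The polytope.} The function $\log(\lambda_\tau/\lambda_{-\tau})$ takes values in $[0,2\tau]$ and vanishes outside $(-2\tau,\infty)$. That interval has probability at most $3/m$ under both $\nu_\tau$ and $\nu_{-\tau}$. Also, $0\le\Lambda_\tau-\Lambda_{-\tau}\le3\tau$. Thus $\xi=\log(p_\tau/p_{-\tau})$ satisfies $|\xi|\le2\tau$, and under either law
\[
\Eb\xi^2\le12\tau^2/m+9\tau^2/m^2\le13\tau^2/m .
\]
Write $\chi^2(Q|Q')=\int(dQ/dQ'-1)^2dQ'$. Since $(e^{\pm\xi}-1)^2\le e^{4\tau}\xi^2$, we get $\chi^2(\nu_{\pm\tau}|\nu_{\mp\tau})\le15\tau^2/m$.

Group the sample into $n$ blocks, the $j$-th consisting of the $2N$ observed values of $x_j$ and $x_{n+j}$. Under $Q_s$, the blocks are independent, each with one of two laws $R_{\pm}$. Under $\bar Q$, they are independent with law $\bar R=(R_++R_-)/2$. The quantity $1+\chi^2$ is multiplicative over products, and $\chi^2(R_\pm|\bar R)\le\chi^2(R_\pm|R_\mp)$ by convexity. Therefore,
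\[
1+\chi^2(Q_s|\bar Q)\le(1+15\tau^2/m)^{2nN}\le e^{15N\tau^2}=e^{n/60}.
\]
Let $k=\lfloor e^{n/8}\rfloor$. Draw $s^1,\dots,s^k$ independently and uniformly from $\{-1,1\}^n$, and put $Q^*=\frac1k\sum_lQ_{s^l}$. The random densities $dQ_{s^l}/d\bar Q$ are independent and have mean $1$ at every point. Hence the expectation of $\chi^2(Q^*|\bar Q)$ is at most $e^{n/60}/k$. Fix a draw for which
\begin{equation}\label{e:chi}
\chi^2(Q^*|\bar Q)\le2e^{-n/10},
\end{equation}
and let $U$ be the convex hull of $\tau s^1,\dots,\tau s^k$.

\emph{The optimal values.} For $u\in[-\tau,\tau]^n$ and $t\ge1$, we have
\[
P_s\big(F(u,X)\le t\big)=\exp(-ye^{-t}),\qquad y=\frac1n\sum_{j=1}^n\cosh(\tau s_j-u_j)\in[1,2].
\]
The expected cost is thus $\Psi(y)=1+\int_1^\infty(1-e^{-ye^{-t}})\,dt$, and $\Psi'(y)=(1-e^{-y/e})/y\in[\frac14,\frac12]$ on $[1,2]$. The optimal value $\theta_s$ under $P_s$ equals $\Psi(1)$ for $s=s^1,\dots,s^k$. For every $s$,
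\[
\frac{\operatorname{dist}(\tau s,U)^2}{8n}\le\theta_s-\Psi(1)\le2\tau^2 .
\]
Projection on the direction $s$ gives $\operatorname{dist}(\tau s,U)\ge\tau\big(n-\max_l\langle s,s^l\rangle\big)/\sqrt n$. The average of $\max_l\langle s,s^l\rangle$ over $s$ is at most $\sqrt{2n\log k}\le n/2$. Consequently,
\begin{equation}\label{e:sep}
2^{-n}\sum_s\theta_s\ge\Psi(1)+\tau^2/32 .
\end{equation}

\emph{The estimators.} Let $\vartheta$ have absolute bias at most $\tau^2/128$ and standard deviation at most $v$ under every $P_s$. Its standard deviation under $\bar Q$ is then at most $v+2\tau^2$. By \eqref{e:sep}, the Cauchy--Schwarz inequality, and \eqref{e:chi},
\[
\frac{\tau^2}{64}\le\Eb_{\bar Q}\vartheta-\Eb_{Q^*}\vartheta\le\sqrt2\,e^{-n/20}(v+2\tau^2).
\]
For $n\ge200$, this implies $v\ge\tau^2e^{n/20}/100$. Thus (i1) holds with $c=1/(900\cdot128)$.

For (i2), consider $\vartheta=\tS-f_N(0)+\Psi(\cosh\tau)$. It has the same expectation as $\tS$ under every $P_s$. Since $|F(u,x)-F(0,x)|\le\tau$ for $u\in U$, changing one observation changes $\vartheta$ by at most $2\tau/N$. The Efron--Stein inequality gives $\sd(\vartheta)\le\tau/\sqrt N=30\tau^2/\sqrt n$. This is less than $\tau^2e^{n/20}/100$, so the absolute bias exceeds $\tau^2/128$ under some $P_s$.
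\end{proof}

\begin{corollary}\label{c:minimax}
Under (a1)--(a3),
\[
\big\|\tS-\theta\big\|_2\le L\sigma\big(N^{-1/2}+31n/N\big).
\]
Conversely, for all $L$, $\sigma$, and $1\le n\le N$, there exist $m$, $U$, and $F$ satisfying (a1)--(a2) such that every estimator has root mean square error at least $c'L\sigma(N^{-1/2}+n/N)$ under some distribution satisfying (a3). Here $c'>0$ is an absolute constant.
\end{corollary}

\begin{proof}
The value $\tS$ is an $L/\sqrt N$-Lipschitz function of the sample, so its variance is at most $L^2\sigma^2/N$. With \eqref{main}, this gives the upper bound. For the lower bound, the order $L\sigma N^{-1/2}$ is forced by $F(u,x)=Lx$ and a normal variable with unknown mean. For $n\ge200$, the order $L\sigma n/N$ is forced by Theorem \ref{t:lower}(i1) after rescaling. For $n<200$, the first term dominates up to a constant. We take the harder of the two examples.
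\end{proof}

These are worst-case statements, and the polytope in Theorem \ref{t:lower} has exponentially many vertices. They do not exclude gains by a constant factor, or larger gains on particular problems.

\section{Bandwidths for kernel smoothing}
\label{s:kernel}

In this section $U$ is compact, and $K$ is the density of a random vector $Z$, independent of the data, with $\Eb Z=0$ and $m_2(K)=\Eb\|Z\|^2<\infty$. Define
\[
b_N=\theta-\Eb\big[\tS\big],\qquad B_N(h)=\Eb\big[\tK\big]-\theta,\qquad \Gamma=\theta-\min_{u\in U}F(u,\Eb X).
\]
Under (a1), Jensen's inequality gives $0\le b_N\le\Gamma$. Thus $\Gamma>0$ whenever SAA is biased. For the density $p$ of $X$, let $J$ be a constant such that $\int|p(x-y)-p(x)|\,dx\le J\|y\|$ for all $y$. Such a constant exists under (a3), because $p$ is unimodal on every line and decays exponentially.

\begin{theorem}\label{t:kernel}
Assume (a1)--(a3). The function $B_N$ is continuous and nondecreasing on $[0,\infty)$, with $B_N(0)=-b_N$, and
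\begin{equation}\label{e:kup}
B_N(h)\le\tfrac12LJ\,m_2(K)\,h^2 .
\end{equation}
For the standard normal kernel and $h\le\sigma$, we also have
\begin{equation}\label{e:klow}
B_N(h)\ge\frac{\Gamma^2h^2}{12\,mL\sigma^3}-31L\sigma\frac nN .
\end{equation}
\end{theorem}

\begin{proof}
Put $F_h(u,x)=\Eb F(u,x+hZ)$. This function is convex and Lipschitz in $h$, and $F_h\ge F_0$. Hence it is nondecreasing in $h\ge0$, which gives the first assertion. Each $F_h$ satisfies (a1)--(a2), and $\tK$ is its SAA value. With $\theta_h=\min_U\Eb F_h(u,X)$, Theorem \ref{t:main} gives
\begin{equation}\label{e:sandwich}
\theta_h-\theta-31L\sigma n/N\le B_N(h)\le\theta_h-\theta .
\end{equation}
Let $\hat u$ solve \eqref{p:basic}. The function $y\mapsto\Eb F(\hat u,X+y)$ has gradient $\int\nabla_xF(\hat u,x)p(x-y)\,dx$, which is $LJ$-Lipschitz. Taylor's formula and $\Eb Z=0$ now give \eqref{e:kup}.

For the normal kernel, put $\Theta(t)=\theta_{\sqrt t}$, $Y_t=X+\sqrt tZ$, $\sigma_t^2=\sigma^2+t$, and $\mu=\Eb X$. Fix $t\in(0,\sigma^2]$. Let $u_t$ attain $\Theta(t)$, and write $\varphi=F(u_t,\cdot)$. For $\bar u\in U$ and $s\in(0,1)$, joint convexity gives
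\[
\Theta(t)\le\Eb F\big((1-s)u_t+s\bar u,Y_t\big)\le(1-s)\,\Eb\varphi\Big(\mu+\frac{Y_t-\mu}{1-s}\Big)+sF(\bar u,\mu).
\]
Equality holds at $s=0$. Differentiating there and minimizing over $\bar u$, we obtain
\[
\Gamma\le\Theta(t)-\min_{\bar u\in U}F(\bar u,\mu)\le\Eb\langle\nabla\varphi(Y_t),Y_t-\mu\rangle
\le\Big(m\sigma_t^2\sum_{j=1}^m\Var\partial_j\varphi(Y_t)\Big)^{1/2}.
\]
The function $\Phi_t(y)=\Eb\varphi(Y_t+y)$ is smooth. Apply Proposition \ref{p:smooth} to $Y_t$ and to mollifications of $G(s,x)=\varphi(x+se_j)$. In the limit, $\Var\partial_j\varphi(Y_t)\le2L\sigma_t\,\partial_j^2\Phi_t(0)$.

For $t'<t$, we have $\Theta(t)-\Theta(t')\ge\Eb\varphi(Y_t)-\Eb\varphi(Y_{t'})$. By the heat equation, at every point where $\Theta$ is differentiable,
\[
\Theta'(t)\ge\tfrac12\Delta\Phi_t(0)\ge\frac{\Gamma^2}{4mL\sigma_t^3}\ge\frac{\Gamma^2}{12\,mL\sigma^3}.
\]
Since $\Theta$ is nondecreasing, $\theta_h-\theta\ge\int_0^{h^2}\Theta'(t)\,dt$. With \eqref{e:sandwich}, this proves \eqref{e:klow}.
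\end{proof}

\begin{corollary}\label{c:bandwidth}
Assume (a1)--(a3) and $b_N>0$, and let $K$ be the standard normal kernel. Put $\bar h=L\sigma^2\Gamma^{-1}\sqrt{mn/N}$, and let $N$ be so large that $28\bar h\le\sigma$. Then the bandwidths with $|B_N(h)|\le b_N$ form an interval $[0,h_N^*]$, and
\[
\sqrt{\frac{2b_N}{mLJ}}\le h_N^*\le28\,\bar h .
\]
Moreover, $\tK$ is unbiased for some $h\in(0,20\bar h)$.
\end{corollary}

\begin{proof}
By monotonicity, the condition on $h$ is equivalent to $B_N(h)\le b_N$. The lower bound follows from \eqref{e:kup}. Inequality \eqref{e:klow} gives $B_N(20\bar h)>0$ and $B_N(28\bar h)>31L\sigma n/N\ge b_N$.
\end{proof}

For a fixed problem in this class, a bandwidth that reduces the bias is therefore $O(N^{-1/2})$. When $b_N$ has order $1/N$, the threshold $h_N^*$ has exactly the order $N^{-1/2}$. In that case, the criterion of \cite{DL} with a Lipschitz modulus certifies only bandwidths of order $1/N$. Bandwidths of order $N^{-1/5}$, familiar from density estimation, produce a bias of order $N^{-2/5}$, which eventually exceeds the standard deviation.

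The main computational cost of smoothing noted in \cite{DL} is the evaluation of the integrals in \eqref{p:kernel}. Theorem \ref{t:main} removes that cost for log-concave kernels, which include the normal, uniform, and Epanechnikov kernels. Here no assumption on the distribution of the data is needed.

\begin{corollary}\label{c:draw}
Assume (a1)--(a2), and let $K$ satisfy (a3) with constant $\sigma_K$. Fix any observations $X_1,\dots,X_N$ and $h>0$. Draw $Z_1,\dots,Z_N$ independently from $K$, and put $\tilde\theta=\min_U\frac1N\sum_iF(u,X_i+hZ_i)$. Then, with respect to these draws,
\[
0\le\tK-\Eb\tilde\theta\le31L\sigma_Kh\,\frac nN,\qquad \Var\tilde\theta\le\frac{L^2\sigma_K^2h^2}N .
\]
\end{corollary}

\begin{proof}
The vectors $X_i+hZ_i$ are independent and satisfy (a3) with constant $h\sigma_K$. Apply Theorem \ref{t:main}(i1), and bound the variance as in Corollary \ref{c:minimax}.
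\end{proof}

For $h$ of order $N^{-1/2}$, one draw per observation changes the bias by $O(N^{-3/2})$ and adds a conditional variance of $O(N^{-2})$. The resulting problem has the same size and structure as \eqref{p:saa}.

\section{Applications}
\label{s:applications}

We first show that only the dimension of the variable that interacts with the data matters, even if many copies of that variable are optimized together.

\begin{proposition}\label{p:copies}
Assume (a1)--(a3). Let $C:(\Rb^n)^k\to\Rb\cup\{+\infty\}$ be convex, let $p_1,\dots,p_k>0$ sum to one, and suppose that
\[
\vartheta=\inf_{s}\Big\{C(s_1,\dots,s_k)+\sum_{l=1}^kp_lf(s_l)\Big\}
\]
is finite. Let $\vartheta_N$ be obtained by replacing each $f(s_l)$ by a sample average over $N$ independent copies of $X$. The samples for different $l$ may be dependent. Then $0\le\vartheta-\Eb\vartheta_N\le31L\sigma n/N$.
\end{proposition}

\begin{proof}
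The first inequality follows as for \eqref{p:saa}. Since $f$ is finite everywhere, Fenchel's duality theorem \cite[Theorem 31.1]{Rock} provides vectors $y_1,\dots,y_k$ such that
\[
\vartheta=\inf_s\Big\{C(s)+\sum_lp_l\langle y_l,s_l\rangle\Big\}+\sum_lp_l\inf_{u\in\Rb^n}\big\{f(u)-\langle y_l,u\rangle\big\},
\]
with all infima finite. The same expression with sample averages in place of $f$ is a lower bound for $\vartheta_N$. Apply Theorem \ref{t:main}(i1) to each function $F(u,x)-\langle y_l,u\rangle$ on $\Rb^n$.
\end{proof}

\subsection{Two-stage linear programs}

Let $F(u,x)=\langle c,u\rangle+Q(x-Au)$, where $Q(z)=\min\{\langle q,y\rangle:Wy=z,\ y\ge0\}$. Assume complete recourse and dual feasibility. Then $Q$ is the support function of the polytope $\{v:W^\top v\le q\}$. Thus (a1)--(a2) hold, with $L$ equal to the largest norm of a point of this polytope. We apply Proposition \ref{p:copies} on the range of $A$, with $k=1$, integrand $Q(x-s)$, and $C(s)=\inf\{\langle c,u\rangle:u\in U,\ Au=s\}$. Under (a3), this gives
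\[
0\le\theta-\Eb\big[\tS\big]\le31L\sigma\,\frac{\operatorname{rank}A}{N}.
\]
The bound does not depend on the first-stage costs and constraints, or on degeneracy of the second stage. For bounded $U$, Theorem \ref{t:main}(i3) shows that
\[
N=O\Big(\frac{L\sigma}{\varepsilon}\Big(n\log\Big(2+\frac{HD}\varepsilon\Big)+\log\frac1\delta\Big)\Big)
\]
scenarios make every SAA solution $\varepsilon$-optimal with probability at least $1-\delta$.

\subsection{Multistage problems}

Consider decisions $u_t\in\Rb^{n_t}$, $t=1,\dots,T$, and independent random vectors $X^2,\dots,X^T$. The costs $c_1(u_1)$ and $c_t(u_{t-1},u_t,x)$ are jointly convex and may take the value $+\infty$. With $V_{T+1}=0$, the dynamic programming equations are
\[
F_t(u,x)=\inf_v\big\{c_t(u,v,x)+V_{t+1}(v)\big\},\qquad V_t(u)=\Eb F_t(u,X^t),\qquad\theta=\inf(c_1+V_2).
\]
Let $\theta_{SAA}$ be the optimal value on a scenario tree in which each node of stage $t-1$ has $N_t$ successors. The successors of a node are independent copies of $X^t$, drawn independently of the earlier stages. Different nodes may share one sample.

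\begin{corollary}
Suppose that $\theta$ is finite, each $F_t$ is finite and satisfies (a2) with $L_t$, and each $X^t$ satisfies (a3) with $\sigma_t$. Then
\[
0\le\theta-\Eb[\theta_{SAA}]\le31\sum_{t=2}^TL_t\sigma_t\,\frac{n_{t-1}}{N_t}.
\]
\end{corollary}

\begin{proof}
Each $F_t$ is convex, by backward induction. Let $\vartheta_t$ be the optimal value on the tree truncated at stage $t$, with terminal cost $V_{t+1}$. Then $\vartheta_1=\theta$ and $\vartheta_T=\theta_{SAA}$. Condition on the tree up to stage $t-1$, and assume inductively that $\vartheta_{t-1}$ is finite. Let $C(s)$ be the least expected cost of stages $1,\dots,t-1$ when the decisions at the nodes of stage $t-1$ are $s_1,\dots,s_k$. Proposition \ref{p:copies}, applied to $F_t$ and the probabilities of these nodes, shows that the conditional expectation of $\vartheta_{t-1}-\vartheta_t$ lies in $[0,31L_t\sigma_tn_{t-1}/N_t]$. In particular, $\vartheta_t$ is almost surely finite. Summation over $t$ completes the proof.
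\end{proof}

The tree problem has a number of variables exponential in $T$, but only the dimensions of the individual stages appear in the bound.

\subsection{Average Value-at-Risk}

Let a loss $G(u,x)$ satisfy (a1)--(a2), and let $\alpha\in(0,1)$. Minimizing its Average Value-at-Risk at level $\alpha$ is problem \eqref{p:basic} with decision $(u,z)\in U\times\Rb$ and
\[
F(u,z,x)=z+\frac1\alpha\max\{0,G(u,x)-z\}.
\]
This function is jointly convex and $L/\alpha$-Lipschitz in $x$. Under (a3), the absolute bias is therefore at most $31L\sigma(n+1)/(\alpha N)$.

The experiments in \cite{DL} concern the case $G(x)=x$ with normal $X$ and no decision $u$. For $\alpha=0.05$ and $N=100,200,500$, the SAA biases reported there give $Nb_N\approx8.8,\ 8.4,\ 8.4$. This agrees with the order $1/N$. With $\sigma=\sqrt3$, these values are about $\sigma/(4\alpha)$, so the constant $31$ is very conservative in that example.

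\section{Conclusions}

For jointly convex Lipschitz objectives and log-concave data, the bias of SAA is at most of order $L\sigma n/N$ at every sample size. Joint convexity forces the expected cost to curve in every direction in which the random cost changes by more than a constant, and this replaces the growth conditions of the classical theory. The order is sharp for $n\le N$ and $n\ge200$, and SAA estimates the optimal value at the minimax rate. Smoothing with a normal kernel can reduce the bias only at bandwidths $O(N^{-1/2})$, and it can be carried out without numerical integration.

The results do not cover models in which the decision multiplies the random data, such as the regression, classification, and portfolio examples of \cite{DL}. As the example $F(u,x)=ux$ shows, that class requires further assumptions. The best constant in \eqref{main} remains open.

\begin{thebibliography}{99}\small

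\bibitem{AS} S. Aida and D. Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, \emph{Math. Res. Lett.} 1 (1994), 75--86.

\bibitem{AC} J.-Y. Audibert and O. Catoni, Linear regression through PAC-Bayesian truncation, arXiv:1010.0072.

\bibitem{Bobkov} S. G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, \emph{Ann. Probab.} 27 (1999), 1903--1921.

\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{CLY} D. Carmon, R. Livni, and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398.

\bibitem{Catoni} O. Catoni, \emph{PAC-Bayesian Supervised Classification}, IMS Lecture Notes 56, 2007.

\bibitem{CM} Z. Chen and W. Ma, Survey of data-driven newsvendor: unified analysis and spectrum of achievable regrets, arXiv:2409.03505.

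\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, \emph{J. Funct. Anal.} 214 (2004), 410--427.

\bibitem{DM} A. Delalande and Q. M\'erigot, Quantitative stability of optimal transport maps under variations of the target measure, \emph{Duke Math. J.} 172 (2023), 3321--3357.

\bibitem{DL} D. Dentcheva and Y. Lin, Bias reduction in sample-based optimization, arXiv:2103.07553.

\bibitem{DR} D. Dentcheva and W. R\"omisch, Differential stability of two-stage stochastic programs, \emph{SIAM J. Optim.} 11 (2000), 87--112.

\bibitem{vE} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid, and R. Williamson, Fast rates in statistical and online learning, \emph{J. Mach. Learn. Res.} 16 (2015), 1793--1861.

\bibitem{GJN} V. Guigues, A. Juditsky, and A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, arXiv:1601.07592.

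\bibitem{Klartag} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, \emph{Ars Inveniendi Analytica} (2023).

\bibitem{LMa} C. Letrouit and T. Manole, Sharp stability of Brenier potentials and its link to Poincar\'e inequalities, arXiv:2610.37659.

\bibitem{LM} C. Letrouit and Q. M\'erigot, Gluing methods for quantitative stability of optimal transport maps, arXiv:2411.04908.

\bibitem{LPU} R. Levi, G. Perakis, and J. Uichanco, The data-driven newsvendor problem: new bounds and insights, \emph{Oper. Res.} 63 (2015), 1294--1306.

\bibitem{MMW} W.-K. Mak, D. P. Morton, and R. K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, \emph{Oper. Res. Lett.} 24 (1999), 47--56.

\bibitem{NPR} V. I. Norkin, G. Ch. Pflug, and A. Ruszczy\'nski, A branch and bound method for stochastic global optimization, \emph{Math. Program.} 83 (1998), 425--450.

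\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Ruan} Y. Ruan, Sharp potential and Brenier map $W_2$-stability for log-concave sources, arXiv:2610.39272.

\bibitem{Schultz} R. Schultz, Strong convexity in stochastic programs with complete recourse, \emph{J. Comput. Appl. Math.} 56 (1994), 3--22.

\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, SIAM, 2009.

\bibitem{SN} A. Shapiro and A. Nemirovski, On complexity of stochastic programming problems, in \emph{Continuous Optimization}, Springer, 2005, 111--146.

\bibitem{WW} S. Wang and X. Wang, One-third H\"older stability of optimal transport maps from log-concave sources, arXiv:2611.05534.

\bibitem{Wyner} A. D. Wyner, The common information of two dependent random variables, \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.

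\bibitem{YY} H. Yang and M. Yuan, Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization, arXiv:2611.25007.

\end{thebibliography}

\end{document}
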